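\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Price}{\mathrm{Price}}

\title{The Price of Simultaneous Envy-Freeness\\ Across Multiple Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much efficiency is lost when indivisible goods must be allocated fairly in several dimensions at once. Each of $n$ agents has $\ell\ge2$ nonnegative additive valuations. In every dimension, she must value her own bundle at least $\alpha$ times as much as any other bundle, after at most $c$ goods are removed from the latter. The number $c$ may not depend on the number of goods. The case $\alpha=1$ is the \emph{simultaneous envy-freeness up to $c$ goods} of Kawase, Roy, and Sanpui.

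We find a sharp threshold at $\alpha=1/\ell$. For $\alpha\le1/\ell$, fairness is free: some Pareto optimal allocation of maximum Nash welfare is fair with $c=\ell$, and this value of $c$ is optimal for large $n$. For fixed $\ell$ and $1/\ell<\alpha\le1$, the worst-case loss in Nash welfare is $\Theta(n^{1+\log_\ell\alpha})$, and there are instances in which every fair allocation can be improved by a factor polynomial in $n$ for every agent in every dimension. For $\alpha=1$ this factor is $n/16$, already in two dimensions. For fixed $\ell$ and fixed $\alpha\in(1/\ell,1)$, we also show that the smallest $c$ guaranteeing existence is $\Theta(\log n)$, and that $c=O(\log^2n)$ suffices to attain the optimal order of loss. All upper bounds use one removal set for all dimensions, and all lower bounds allow a separate set for each dimension.
\end{abstract}

\section{Introduction}

A good allocation of resources should be both fair and efficient. For indivisible goods and additive valuations, these two aims are compatible. Caragiannis et al.~\cite{CKMPSW} proved that maximizing Nash welfare, the geometric mean of the agents' values, gives an allocation that is Pareto optimal and envy-free up to one good (EF1).

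This theorem assumes that an agent measures a bundle by one number. A team receiving servers, however, cares separately about processing power, memory, and bandwidth. Likewise, the members of a household may disagree about the bundle they share. Kawase, Roy, and Sanpui~\cite{KRS25} modeled such situations by giving each agent $\ell$ additive valuations, called dimensions. Building on Bu et al.~\cite{Bu}, they defined two versions of \emph{simultaneous envy-freeness up to $c$ goods (sEF$c$)}. The weak version may remove different goods from an envied bundle in different dimensions, whereas the strong version must remove the same goods. They proved that a strong sEF$(n^2\ell^2)$ allocation always exists. In a second paper~\cite{KRS26}, they studied efficiency in the same model without envy constraints.

It remains to understand the two requirements together:
\begin{quote}
\emph{How much efficiency must be given up to control envy in all dimensions at once, and how does this loss depend on how tightly envy is controlled?}
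\end{quote}
To answer this question, we introduce a factor $\alpha\in(0,1]$. After the removal, each agent must value her own bundle at least $\alpha$ times as much as the other bundle in every dimension. We measure efficiency by Pareto optimality and by the Nash welfare of all $n\ell$ values. Both criteria are independent of the units used in each dimension, and both can be met at no cost to fairness when $\ell=1$. Any loss is therefore caused by the presence of several dimensions.

\subsection{Our Results}

For $\ell\ge2$ and $1/\ell<\alpha\le1$, define
\[
\rho=\log_\ell(\alpha\ell)=1+\log_\ell\alpha\in(0,1].
\]
Let $\Price(n,\ell,\alpha)$ be the worst-case factor of Nash welfare lost by requiring fairness with factor $\alpha$, where $c$ may be any number independent of the number of goods (Definition~\ref{def:price}). Our main result (Corollary~\ref{cor:main}) is that $\Price(n,\ell,\alpha)=1$ for $\alpha\le1/\ell$, and
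\[
\frac1{40}\Bigl(\frac{n}{2\ell}\Bigr)^{\rho}\ \le\ \Price(n,\ell,\alpha)\ \le\ n^{\rho}+2
\qquad\text{for }1/\ell<\alpha\le1 .
\]
This gives the exact exponent of $n$ for every $\ell$ and $\alpha$. When $n=2\ell^d$ for a positive integer $d$, we obtain bounds that match up to an absolute constant. For example, in two dimensions the price is $1$ at $\alpha=1/2$, it is $\Theta(\sqrt n)$ at $\alpha=1/\sqrt2$, and it is $\Theta(n)$ at $\alpha=1$. Table~\ref{tab:summary} summarizes the three regimes.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\toprule
factor & smallest $c$ for existence & price & compatible with Pareto optimality\\
\midrule
$0<\alpha\le1/\ell$ & $\ell$ & $1$ & yes\\
$1/\ell<\alpha<1$ & $\Theta(\log n)$ & $\Theta(n^{\rho})$ & no\\
$\alpha=1$ & $\Theta(\sqrt n)$ \cite{MS22,Dupre} & $\Theta(n)$ & no\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for fixed $\ell\ge2$, fixed $\alpha$, and large $n$. Each entry holds for both the weak and the strong notion.}\label{tab:summary}
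\end{table}

At the threshold, we extend the theorem of Caragiannis et al.\ to any number of dimensions. There is always a Pareto optimal allocation of maximum Nash welfare that is $(1/\ell)$-strong sEF$\ell$ (Theorem~\ref{thm:mnw}). For large $n$, neither parameter can be improved, even if efficiency is ignored. Every positive factor requires $\ell$ removals, and every fixed factor above $1/\ell$ requires $\Omega(\log n)$ removals (Theorem~\ref{thm:removals}).

Above the threshold, the loss is not specific to Nash welfare. For every $n\ge4$, $\ell\ge2$, and $c$, we give an instance in which every weak sEF$c$ allocation can be improved by a factor greater than $n/16$ for every agent in every dimension (Theorem~\ref{thm:linear}). This is tight up to a constant. For fixed $\ell$ and $\alpha>1/\ell$, the same statement holds with the factor $\Omega(n^{\rho/3})$ (Theorem~\ref{thm:pareto}). We do not claim that this last exponent is tight.

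Finally, few removals suffice to reach the price. For fixed $\ell$ and fixed $\alpha\in(1/\ell,1)$, a loss of $O(n^\rho)$ is attained with $c=O(\log^2n)$. A loss of $O(n^{\rho+\delta})$ is attained with $c=O(\log n)$ for any fixed $\delta>0$ (Theorem~\ref{thm:upper}). These guarantees can also be achieved in expected polynomial time relative to any allocation given as input (Theorem~\ref{thm:algorithm}).

The exponent $\rho$ has a geometric source. An agent whose dimensions point to $\ell$ disjoint sets of goods must hold an $\alpha$ fraction of the largest share of each set. Our lower bound iterates this constraint along an $\ell$-ary tree. Our upper bound uses the fact that the $p$-norm with $\ell^{1/p}=1/\alpha$ accommodates exactly this constraint. We maximize Nash welfare subject to a $p$-norm bound on the shares of each good, and then scale down to a feasible allocation. The scaling costs $n^{1-1/p}=n^\rho$.

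\subsection{Related Work}

The weak notion with $\alpha=1$ is EF$c$ for $n$ groups of $\ell$ members each~\cite{KSV}. Manurangsi and Suksompong~\cite{MS22} proved that $c=O(\sqrt{n\ell})$ suffices, and Dupr\'e la Tour~\cite{Dupre} proved a matching lower bound for $\ell\ge2$. Since weak sEF$c$ implies strong sEF$(\ell c)$, these results give the cited entry of Table~\ref{tab:summary}. They do not address efficiency. Bu et al.~\cite{Bu} and Barman et al.~\cite{Barman} studied two-dimensional models in which the second valuation belongs to an allocator or a market.

The closest earlier work is by Bade and Segal-Halevi~\cite{BS}, who considered divisible goods and families with convex preferences. They showed that Pareto optimality is compatible with envy-freeness for all members when there are two families, but can fail when there are three. They also observed that a family interested in two goods must outspend families interested in only one. Each node of our tree uses this observation. To our knowledge, no bound was previously known on how large the conflict can be, or on how far envy-freeness must be relaxed to remove it.

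G\"olz and Yaghoubizade~\cite{GY} showed that proportionality up to $\ell$ goods is compatible with fractional Pareto optimality for groups of size at most $\ell$. Our results show that envy behaves very differently. Kawase et al.~\cite{KRS26} also found a threshold at $1/\ell$, for the different problem of approximating the optimal utilitarian or egalitarian welfare in all dimensions simultaneously.

The price of fairness was introduced in~\cite{BFT,CKKK}. In one dimension, Feldman et al.~\cite{FMP} studied a related trade-off between approximate EFX and Nash welfare. Our convex program modifies that of Eisenberg and Gale~\cite{EG}, and its optimum can be read as a market equilibrium with nonlinear prices. Such prices were used by Goel et al.~\cite{GHP} and by Goel and Plaut~\cite{GP} to implement other welfare functions. The device of pre-assigning valuable goods to absorb rounding errors is taken from~\cite{KRS25}; see also~\cite{MS22}.

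\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. An instance consists of agents $N=[n]$, a finite set $M$ of indivisible items, dimensions $L=[\ell]$, and values $v_{ik}(g)\in\mathbb Z_{\ge0}$ for $i\in N$, $k\in L$, and $g\in M$. We assume $n,\ell\ge2$. Valuations are additive, so $v_{ik}(S)=\sum_{g\in S}v_{ik}(g)$. An instance is \emph{binary} if all item values lie in $\{0,1\}$. An \emph{allocation} $\bA=(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles.

\begin{definition}
Let $\alpha\in(0,1]$ and let $c$ be a nonnegative integer. An allocation $\bA$ is \emph{$\alpha$-strong sEF$c$} if, for all distinct $i,i'\in N$, some $X\subseteq A_{i'}$ with $|X|\le c$ satisfies
\[
v_{ik}(A_i)\ge\alpha\, v_{ik}(A_{i'}\setminus X)\qquad(\forall k\in L).
\]
It is \emph{$\alpha$-weak sEF$c$} if this holds with $X$ allowed to depend on $k$. We omit $\alpha$ when $\alpha=1$.
\end{definition}

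An allocation $\bA$ is \emph{Pareto optimal} if no allocation weakly increases all the values $v_{ik}(A_i)$ and strictly increases one of them. This is the notion called PO-agent in~\cite{KRS26}. We say that $\bB$ \emph{$\beta$-dominates} $\bA$ if $v_{ik}(B_i)>\beta\,v_{ik}(A_i)$ for all $i$ and $k$. The \emph{Nash welfare} of $\bA$ is
\[
\NW(\bA)=\Bigl(\prod_{i\in N}\prod_{k\in L}v_{ik}(A_i)\Bigr)^{1/(n\ell)},
\]
and $\OPT$ denotes its maximum over all allocations. If $\NW(\bA)\ge\OPT/\beta$, then no allocation $\beta$-dominates $\bA$.

\begin{definition}\label{def:price}
$\Price(n,\ell,\alpha)$ is the infimum of all $\beta\ge1$ with the following property. There is an integer $c$ such that every instance with $n$ agents and $\ell$ dimensions has an $\alpha$-strong sEF$c$ allocation $\bA$ with $\NW(\bA)\ge\OPT/\beta$.
\end{definition}

A \emph{fractional allocation} is a nonnegative matrix $x=(x_{ig})$ with $\sum_i x_{ig}=1$ for each item $g$. We write $x_i(S)=\sum_{g\in S}x_{ig}$ and $v_{ik}(x_{i'})=\sum_g v_{ik}(g)x_{i'g}$. Nash welfare and domination extend in the obvious way. We call $x$ \emph{$\alpha$-sEF} if $v_{ik}(x_i)\ge\alpha\,v_{ik}(x_{i'})$ for all $i,i',k$. When we specify only some shares of a fractional allocation, the rest is assigned arbitrarily.

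Our upper bounds control the quantity
\[
\Gamma(\bB,\bA)=\frac1{n\ell}\sum_{i\in N}\sum_{k\in L}\frac{v_{ik}(B_i)}{v_{ik}(A_i)},
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. We use the same notation for fractional allocations. If $\Gamma(\bB,\bA)$ is finite, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\NW(\bB)\le\Gamma(\bB,\bA)\cdot\NW(\bA).
\end{equation}

\section{Non-Existence}

In this section, we first show that fair allocations can be forced to be inefficient when $\alpha>1/\ell$. We then prove lower bounds on the number of removed goods.

We establish the efficiency bounds for fractional allocations and transfer them by copying items. Given an instance $I$, let $I^K$ be the instance with $K$ identical copies of each item. An allocation $\bA$ of $I^K$ induces a fractional allocation $x^{\bA}$ of $I$, where $Kx^{\bA}_{ig}$ is the number of copies of $g$ in $A_i$. Thus $v_{ik}(A_{i'})=K\,v_{ik}(x^{\bA}_{i'})$.

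\begin{lemma}\label{lem:copies}
Fix an instance $I$ and numbers $\alpha\in(0,1]$, $\beta>0$, and $c\ge0$. The following statements hold for all sufficiently large $K$.
\begin{enumerate}[label=(\roman*)]
\item If every $\alpha$-sEF fractional allocation of $I$ is $\beta$-dominated by a fractional allocation, then every $\alpha$-weak sEF$c$ allocation of $I^K$ is $\beta$-dominated by an allocation.
\item If every $\alpha$-sEF fractional allocation $x$ of $I$ satisfies $\NW(y)>\beta\,\NW(x)$ for some fractional allocation $y$, then every $\alpha$-weak sEF$c$ allocation $\bA$ of $I^K$ satisfies $\OPT>\beta\,\NW(\bA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for allocations $\bA^K$ along a sequence $K\to\infty$. By compactness, we may assume that the induced fractional allocations $x^K$ converge to some $x$. If $v_{\max}$ is the largest item value, then
\[
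v_{ik}(x^K_i)\ge\alpha\,v_{ik}(x^K_{i'})-c\,v_{\max}/K\qquad(\forall i,i',k).
\]
Hence $x$ is $\alpha$-sEF. Let $y$ be the fractional allocation supplied by the hypothesis. Rounding the numbers $Ky_{ig}$ gives allocations $\bB^K$ of $I^K$ whose induced fractional allocations converge to $y$. The hypothesis consists of finitely many strict inequalities between continuous functions that are homogeneous of degree one. These inequalities therefore hold between $\bB^K$ and $\bA^K$ for large $K$, a contradiction.
\end{proof}

We begin with $\alpha=1$. Here a short construction forces almost every benefit of specialization to be lost.

\begin{theorem}\label{thm:linear}
For all $n\ge4$, $\ell\ge2$, and $c\ge0$, there is an instance with $n$ agents and $\ell$ dimensions in which every weak sEF$c$ allocation is $(n/16)$-dominated.
\end{theorem}

\begin{proof}
Let $m=\lfloor n/2\rfloor\ge2$ and $M=\{g_1,\dots,g_m\}$. For each $t\in\{2,\dots,m\}$, create a \emph{chain agent} $t$. In dimension $1$, she values $g_t$ at $1$ and all other items at $0$. In each other dimension, she values $g_j$ at $2^j$ if $j<t$ and at $0$ otherwise.

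Call the remaining $n-m+1\le2m$ agents \emph{ordinary}. Give each of them a favorite item so that no item is the favorite of more than two. In every dimension, an ordinary agent values her favorite at $m$ and each other item at $1$.

Let $x$ be a $1$-sEF fractional allocation, and put $h_j=\max_i x_{ig_j}$. We claim that, for every $t\in[m]$, some agent holds exactly $h_j$ of $g_j$ for all $j\le t$. This is clear for $t=1$. Suppose that it holds for $t-1$, with witness $i$. Chain agent $t$ does not envy $i$ in dimension $2$, and she holds at most $h_j$ of each $g_j$. She must therefore hold exactly $h_j$ of $g_j$ for all $j<t$. Dimension $1$ forces her to hold $h_t$ of $g_t$. This proves the claim.

Every ordinary agent values all items positively and does not envy the witness for $t=m$. Hence every ordinary agent holds $h_j$ of each $g_j$. It follows that $h_j\le1/(n-m+1)<2/n$, and so
\[
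v_{ik}(x_i)<2\,v_{ik}(M)/n\qquad(\forall i,k).
\]
Now let $y$ give each ordinary agent a quarter of her favorite item, and give chain agent $t$ a quarter of both $g_{t-1}$ and $g_t$. No item is used more than four times. In each dimension, every agent receives a quarter of an item that carries at least half of her total value. Thus $v_{ik}(y_i)\ge v_{ik}(M)/8$, and $y$ $(n/16)$-dominates $x$. Lemma~\ref{lem:copies}(i) completes the proof.
\end{proof}

When $\alpha<1$, each link of the chain loses a factor $\alpha$. We therefore replace the chain by a tree of logarithmic depth. Fix $\alpha\in(1/\ell,1]$ and an integer $d\ge1$ with $2\ell^d\le n$. Put
\[
G=(\alpha\ell)^d=\ell^{\rho d},
\]
and let $\Lambda$ be an integer with $1\le\Lambda\le G/4$. We define an instance $I(d,\Lambda)$ as follows.

There is one \emph{tree agent} for each string over $L$ of length at most $d-1$, including the empty string. There are fewer than $\ell^d\le n/2$ such agents. The other $n_0\ge n/2$ agents are \emph{owners}. There is one item $g_i$ for each owner $i$, so $|M|=n_0$.

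Partition $M$ into classes $M_s$, indexed by $s\in L^d$, each of size $r$ or $r+1$, where $r=\lfloor n_0/\ell^d\rfloor\ge1$. Then
\begin{equation}\label{eq:classes}
\frac{n_0}{2\ell^d}\le r\le|M_s|\le\frac{2n_0}{\ell^d}.
\end{equation}
For a shorter string $t$, let $M_t$ be the union of the classes whose index begins with $t$. We write $tk$ for $t$ followed by the symbol $k$. In particular, $M_k$ corresponds to the one-symbol string $k$. The valuations are
\begin{align*}
v_{tk}(g)&=\mathbf 1[g\in M_{tk}] &&\text{for a tree agent }t,\\
v_{ik}(g)&=\Lambda\cdot\mathbf 1[g=g_i]+\ell\cdot\mathbf 1[g\in M_k] &&\text{for an owner }i.
\end{align*}

If owners hold large shares of their own items, the tree agents must collect large bundles. The owners then envy these bundles through the second term of their valuations. The next lemma quantifies this effect.

\begin{lemma}\label{lem:tree}
Let $x$ be an $\alpha$-sEF fractional allocation of $I(d,\Lambda)$. Define
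\[
h_t=\max_{i\in N}x_i(M_t),\qquad
E=\frac1{n_0}\sum_{i\text{ owner}}x_{ig_i},\qquad
U=\frac1{n_0\ell}\sum_{i\text{ owner}}\sum_{k\in L}v_{ik}(x_i).
\]
Then $E\le4/G$, $U\le2$, and $\sum_{t\in L^j}h_t\le2\alpha^{-j}$ for every $j\in[d]$.
\end{lemma}

\begin{proof}
Put $H_j=\sum_{t\in L^j}h_t$. The constraints of tree agent $t$ give $x_t(M_{tk})\ge\alpha h_{tk}$ for each $k$. The sets $M_{tk}$ partition $M_t$, so
\[
h_t\ge x_t(M_t)\ge\alpha\sum_{k\in L}h_{tk}.
\]
Consequently, $H_j\ge\alpha H_{j+1}$ for $j<d$. If $g_i\in M_s$ with $s\in L^d$, then $x_{ig_i}\le h_s$. By~\eqref{eq:classes}, this gives $H_d\ge\ell^dE/2$. Therefore
\[
\alpha H_1\ge\alpha^dH_d\ge GE/2.
\]
For an owner $i$, some bundle has value at least $\ell h_k$ in dimension $k$, so $v_{ik}(x_i)\ge\alpha\ell h_k$. Averaging yields $U\ge\alpha H_1$. On the other hand, the definition of the valuations gives
\[
U=\Lambda E+\frac1{n_0}\sum_{i\text{ owner}}x_i(M)\le\frac{GE}4+1.
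\]
Together, $GE/2\le\alpha H_1\le U\le GE/4+1$. Hence $GE\le4$ and $\alpha H_1\le U\le2$. Finally, $H_j\le\alpha^{-(j-1)}H_1\le2\alpha^{-j}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1/\ell<\alpha\le1$, and let $d\ge1$ satisfy $2\ell^d\le n$. For every $c\ge0$, there is an instance with $n$ agents, $\ell$ dimensions, and $\OPT>0$ in which every $\alpha$-weak sEF$c$ allocation $\bA$ satisfies
\[
\OPT>\frac{(\alpha\ell)^d}{40}\,\NW(\bA).
\]
\end{theorem}

\begin{proof}
If $G<40$, any instance with $\OPT>0$ works. Otherwise, take $I(d,\Lambda)$ with $\Lambda=\lfloor G/4\rfloor\ge G/5$.

Define $y$ as follows. Each owner receives half of her item. For $j\in[d]$, each tree agent $t$ of length $j-1$ receives the fraction $\frac16(2/3)^{d-j}$ of every item in $M_t$. An item belongs to one set $M_t$ of each length, so the tree agents use less than half of it. Thus $y$ is feasible. Each owner has value at least $\Lambda/2$ in every dimension. A tree agent $t$ of length $j-1$ has
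\[
v_{tk}(y_t)\ge\tfrac16(2/3)^{d-j}\ell^{d-j}\ge\tfrac16(4/3)^{d-j}.
\]

Let $x$ be $\alpha$-sEF. By Lemma~\ref{lem:tree}, the owners satisfy
\[
\sum_{i\text{ owner}}\sum_k\frac{v_{ik}(x_i)}{v_{ik}(y_i)}\le\frac{2n_0\ell}{\Lambda/2}\le\frac{20n\ell}{G}.
\]
Since $v_{tk}(x_t)\le h_{tk}$, the tree agents satisfy
\[
\sum_{t}\sum_k\frac{v_{tk}(x_t)}{v_{tk}(y_t)}
\le\sum_{j=1}^d6\,(3/4)^{d-j}\cdot2\alpha^{-j}
\le48\alpha^{-d}=\frac{48\ell^d}{G}\le\frac{12n\ell}{G}.
\]
Hence $\Gamma(x,y)\le32/G$, and~\eqref{eq:amgm} gives $\NW(x)\le(32/G)\NW(y)$. As $\NW(y)>0$, Lemma~\ref{lem:copies}(ii) applies with $\beta=G/40$. For $K\ge n$, the copied instance has $\OPT>0$, because each agent can receive a copy of every item.
\end{proof}

With different parameters, the same construction allows every agent to gain in every dimension.

\begin{theorem}\label{thm:pareto}
Fix $\ell\ge2$ and $\alpha\in(1/\ell,1]$. There is a constant $\kappa>0$ such that, for all sufficiently large $n$ and every $c\ge0$, some instance with $n$ agents and $\ell$ dimensions has the property that every $\alpha$-weak sEF$c$ allocation is $\kappa n^{\rho/3}$-dominated.
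\end{theorem}

\begin{proof}
Let $d$ be the largest integer with $\ell^d\le n^{2/3}$, and let $\Lambda=\lfloor\sqrt G\rfloor$. Then $G\ge(n^{2/3}/\ell)^\rho$. For large $n$, we have $d\ge1$, $2\ell^d\le n$, and $1\le\Lambda\le G/4$, so $I(d,\Lambda)$ is defined. By~\eqref{eq:classes}, $r\ge n^{1/3}/4$.

Let $x$ be $\alpha$-sEF. Lemma~\ref{lem:tree} gives $h_k\le2/\alpha\le2\ell$ for all $k\in L$, and hence $h_t\le2\ell$ for every nonempty string $t$. Thus
\[
v_{tk}(x_t)\le2\ell\quad\text{for tree agents},\qquad
v_{ik}(x_i)\le\Lambda x_{ig_i}+2\ell^2\quad\text{for owners}.
\]
We build $y$ from three parts, each using at most a third of every item.
\begin{itemize}
\item Each owner receives a third of her own item.
\item Each owner $i$ also receives the fraction $Gx_{ig_i}/(12n_0)$ of every item. These fractions sum to $GE/12\le1/3$.
\item For $j\in[d]$, each tree agent $t$ of length $j-1$ receives the fraction $\frac16\,2^{-(d-j)}$ of every item in $M_t$.
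\end{itemize}
We have $|M_{tk}|\ge r\ell^{d-j}$ for $t$ of length $j-1$, and $|M_k|\ge n_0/(2\ell)$. Therefore
\[
v_{tk}(y_t)\ge\frac r6\quad\text{for tree agents},\qquad
v_{ik}(y_i)\ge\frac{Gx_{ig_i}}{24}+\frac\Lambda3\quad\text{for owners}.
\]
All these values are positive, so $y$ $\beta$-dominates $x$ for
\[
\beta=\frac12\min\Bigl\{\frac r{12\ell},\ \frac G{24\Lambda},\ \frac\Lambda{6\ell^2}\Bigr\}=\Omega(n^{\rho/3}).
\]
The theorem follows from Lemma~\ref{lem:copies}(i).
\end{proof}

The threshold $1/\ell$ also governs the number of removed goods. In the following instance, each agent values each item in exactly one dimension, as in the construction for couples in~\cite{Dupre}. We choose that dimension at random and take a union bound over allocations, a method used for related lower bounds in~\cite{CLS}.

\begin{theorem}\label{thm:removals}
Let $q$ be a positive integer with $n/\ln n>8q^3\ell^q$. There is a binary instance with $n$ agents and $\ell$ dimensions in which an $\alpha$-weak sEF$c$ allocation can exist only if
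\[
c\ge q-\frac1\alpha\Bigl\lfloor\frac{q-1}\ell\Bigr\rfloor .
\]
In particular, for fixed $\ell$ and $\alpha$ and large $n$, guaranteeing existence requires $c\ge\ell$. If $\alpha>1/\ell$, it requires $c\ge\bigl(1-\frac1{\alpha\ell}-o(1)\bigr)\log_\ell n$.
\end{theorem}

\begin{proof}
Take $m=n(q-1)+\lceil n/2\rceil$ items. Independently for each agent $i$ and item $g$, choose a uniformly random label in $L$. Set $v_{ik}(g)=1$ if this label is $k$, and $v_{ik}(g)=0$ otherwise.

Fix an allocation $\bA$. Call an agent \emph{poor} if she has at most $q-1$ items. The number of poor agents is at least $n-m/q=\lfloor n/2\rfloor/q\ge n/(4q)$. From each bundle, form as many disjoint \emph{blocks} of $q$ items as possible. Each bundle has at most $q-1$ items left over, so there are at least $n/(2q)$ blocks. None belongs to a poor agent.

For every poor agent $i$, reveal her labels on $A_i$, and choose a dimension $k_i$ with $v_{ik_i}(A_i)\le\lfloor(q-1)/\ell\rfloor$. For a poor agent $i$ and a block, consider the event that all of her labels on that block equal $k_i$. Given the revealed labels, these events are independent, and each has probability $\ell^{-q}$. The probability that none occurs is at most
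\[
\exp\bigl(-n^2\ell^{-q}/(8q^2)\bigr)<\exp(-nq\ln n)\le n^{-m}.
\]
There are $n^m$ allocations. Hence, for some choice of labels, every allocation has distinct agents $i,i'$ and a dimension $k$ with
\[
v_{ik}(A_i)\le\lfloor(q-1)/\ell\rfloor
\qquad\text{and}\qquad
v_{ik}(A_{i'})\ge q.
\]
Fairness then requires $\alpha(q-c)\le\lfloor(q-1)/\ell\rfloor$. The two special cases follow by taking $q=\ell$ and $q=\lfloor\log_\ell n-5\log_\ell\ln n\rfloor$, respectively.
\end{proof}

\section{Existence and Computability}

In this section, we prove the matching positive results. We first treat $\alpha=1/\ell$. For larger $\alpha$, we solve the fractional problem and then convert its solution into an allocation of indivisible items.

The first proof uses single-item transfers, as in~\cite{CKMPSW}. The additional point is that one ranking of the items identifies a removal set for all dimensions together.

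\begin{theorem}\label{thm:mnw}
Every instance has a Pareto optimal, $(1/\ell)$-strong sEF$\ell$ allocation $\bA$ with $\NW(\bA)=\OPT$. If $\OPT>0$, every allocation of maximum Nash welfare has these properties.
\end{theorem}

\begin{proof}
Put $\eta=0$ if $\OPT>0$, and $\eta=1/(2\ell)$ otherwise. Let $\bA$ maximize $\prod_{i,k}u_{ik}$, where $u_{ik}=v_{ik}(A_i)+\eta$. All factors are positive, so $\bA$ is Pareto optimal. In both cases, $\NW(\bA)=\OPT$.

Fix distinct agents $i,i'$. If $|A_{i'}|\le\ell$, we can remove the whole bundle, so assume otherwise. For $g\in A_{i'}$, define
\[
a_k(g)=\frac{v_{ik}(g)}{u_{ik}},\qquad
b_k(g)=\frac{v_{i'k}(g)}{u_{i'k}},\qquad
a(g)=\sum_ka_k(g),\qquad b(g)=\sum_kb_k(g).
\]
Moving $g$ from $i'$ to $i$ does not increase the product. Since $a_k(g)\ge0$ and $0\le b_k(g)\le1$, we obtain
\[
1-b(g)\le\prod_k\bigl(1-b_k(g)\bigr)\le\prod_k\frac1{1+a_k(g)}\le\frac1{1+a(g)}.
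\]
Thus $a(g)/(1+a(g))\le b(g)$. Summing over the bundle gives
\[
\sum_{g\in A_{i'}}\frac{a(g)}{1+a(g)}\le\sum_{g\in A_{i'}}b(g)\le\ell .
\]
Let $X$ consist of $\ell$ items of $A_{i'}$ with the largest values of $a(g)$, and let $\theta=\min_{g\in X}a(g)$. Then
\[
\frac{\ell\theta}{1+\theta}+\frac1{1+\theta}\sum_{g\in A_{i'}\setminus X}a(g)\le\ell,
\]
which rearranges to
\[
\sum_{k\in L}\frac{v_{ik}(A_{i'}\setminus X)}{u_{ik}}\le\ell .
\]
In particular, $v_{ik}(A_{i'}\setminus X)\le\ell\,v_{ik}(A_i)+\ell\eta$ for every $k$. The values are integers and $\ell\eta<1$, so the last term can be dropped.
\end{proof}

The next theorem is the core of the upper bound. It also settles the problem for divisible goods, for which the proof of Theorem~\ref{thm:lower} supplies the lower bound.

\begin{theorem}\label{thm:fractional}
For every instance and every $\alpha\in(1/\ell,1]$, there is an $\alpha$-sEF fractional allocation $x$ such that $\Gamma(y,x)\le n^\rho$ for every fractional allocation $y$. For $\alpha=1$, one can take the equal split $x_{ig}=1/n$.
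\end{theorem}

\begin{proof}
The statement about the equal split is immediate. Assume $\alpha<1$, and let $p=1/(1-\rho)>1$. Then $\ell^{1/p}=1/\alpha$. Let $Q$ be the set of pairs $(i,k)$ with $v_{ik}(M)>0$. The other pairs impose no envy constraints and contribute nothing to $\Gamma$. Consider the convex program
\begin{align*}
\max_{z\ge0}\quad&\sum_{(i,k)\in Q}\ln v_{ik}(z_i)\\
\text{s.t.}\quad&\sum_{i\in N}z_{ig}^{\,p}\le1\qquad(\forall g\in M).
\end{align*}
The feasible region is compact and contains every fractional allocation. In particular, it contains the equal split, so an optimum $z$ exists and has $v_{ik}(z_i)>0$ for all $(i,k)\in Q$. Define
\[
a_{ikg}=\frac{v_{ik}(g)}{v_{ik}(z_i)}\quad\text{for }(i,k)\in Q,
\qquad
a_{ig}=\sum_{k:(i,k)\in Q}a_{ikg}.
\]
First-order optimality says that every feasible $y$ satisfies
\begin{equation}\label{eq:firstorder}
\sum_{(i,k)\in Q}\frac{v_{ik}(y_i)}{v_{ik}(z_i)}=\sum_{i,g}a_{ig}y_{ig}\le\sum_{i,g}a_{ig}z_{ig}=|Q|\le n\ell .
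\end{equation}

\medskip\noindent\textbf{Prices.}
The constraints are separate for different items. By~\eqref{eq:firstorder}, the vector $(z_{ig})_{i\in N}$ therefore maximizes $\sum_ia_{ig}y_{ig}$ over the nonnegative part of the unit ball of the $p$-norm. Let $\pi_g$ be the $p/(p-1)$-norm of $(a_{ig})_{i\in N}$. The equality case of H\"older's inequality gives
\[
a_{ig}=\pi_g\,z_{ig}^{\,p-1}\qquad(\forall i\in N),
\]
and this also holds when $\pi_g=0$. Hence every agent $i'$ satisfies the budget constraint
\begin{equation}\label{eq:budget}
\sum_g\pi_g\,z_{i'g}^{\,p}=\sum_ga_{i'g}z_{i'g}=|\{k:(i',k)\in Q\}|\le\ell .
\end{equation}

\medskip\noindent\textbf{Envy.}
Fix $(i,k)\in Q$ and $i'\in N$, and let $W=\{g:a_{ikg}>0\}$. For $g\in W$, we have $0<a_{ikg}\le\pi_gz_{ig}^{\,p-1}$, so $z_{ig}>0$. The weights $a_{ikg}z_{ig}$ for $g\in W$ sum to one. Jensen's inequality and~\eqref{eq:budget} yield
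\[
\Bigl(\frac{v_{ik}(z_{i'})}{v_{ik}(z_i)}\Bigr)^{p}
=\Bigl(\sum_{g\in W}a_{ikg}z_{ig}\cdot\frac{z_{i'g}}{z_{ig}}\Bigr)^{p}
\le\sum_{g\in W}\frac{a_{ikg}}{z_{ig}^{\,p-1}}\,z_{i'g}^{\,p}
\le\sum_g\pi_g\,z_{i'g}^{\,p}\le\ell .
\]
Thus $v_{ik}(z_i)\ge\alpha\,v_{ik}(z_{i'})$.

\medskip\noindent\textbf{Feasibility.}
By H\"older's inequality, $\sum_iz_{ig}\le n^{1-1/p}=n^\rho$ for each $g$. Give agent $i$ the fraction $n^{-\rho}z_{ig}$ of $g$, and split the remainder of $g$ equally among all agents. Call the result $x$. Scaling and adding the same bundle to everyone both preserve the envy inequalities, so $x$ is $\alpha$-sEF. Since $x\ge n^{-\rho}z$, inequality~\eqref{eq:firstorder} gives $\Gamma(y,x)\le n^\rho$ for every fractional allocation $y$.
\end{proof}

We next record three standard rounding bounds. Let $x$ be a fractional allocation of a set $R\subseteq M$. Put $\tau_{ik}=\max_{g\in R}v_{ik}(g)$, with $\tau_{ik}=0$ if $R$ is empty. A partition $(S_1,\dots,S_n)$ of $R$ is an \emph{$(\varepsilon,D)$-rounding} of $x$ if
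\[
\bigl|v_{ik}(S_{i'})-v_{ik}(x_{i'})\bigr|\le\varepsilon\,v_{ik}(x_{i'})+D\,\tau_{ik}\qquad(\forall i,i',k).
\]

\begin{lemma}\label{lem:round}
\begin{enumerate}[label=(\roman*)]
\item Every $x$ has a $(0,n^2\ell)$-rounding.
\item For $0<\varepsilon\le1$, every $x$ has an $(\varepsilon,\lceil\ln(4n^2\ell)/\varepsilon\rceil)$-rounding.
\item The equal split has a $(0,\lceil C\sqrt{n\ell}\,\rceil)$-rounding, for an absolute constant $C$.
\end{enumerate}
For rational input, the rounding in \textup{(i)} can be found in polynomial time, and the rounding in \textup{(ii)} in expected polynomial time.
\end{lemma}

\begin{proof}
(i) Consider the polytope of fractional allocations $x'$ of $R$ with $v_{ik}(x'_{i'})=v_{ik}(x_{i'})$ for all $i,i',k$. It is defined by nonnegativity and $|R|+n^2\ell$ equations. A vertex has at most $|R|+n^2\ell$ positive coordinates, and hence splits at most $n^2\ell$ items. Find a vertex by linear programming and assign its split items arbitrarily.

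(ii) Assign each item $g$ independently, giving it to $i'$ with probability $x_{i'g}$. Fix $i,i',k$ with $\tau_{ik}>0$, and put $w=v_{ik}/\tau_{ik}$ and $\mu=w(x_{i'})$. For $|\lambda|\le1$ and $u\in[0,1]$, we have $e^{\lambda u}-1\le(\lambda+\lambda^2)u$. It follows that $\mathbb E\,e^{\lambda(w(S_{i'})-\mu)}\le e^{\lambda^2\mu}$. Markov's inequality with $\lambda=\pm\varepsilon$ gives, for the stated value of $D$,
\[
\Pr\bigl[\,|w(S_{i'})-\mu|>\varepsilon\mu+D\,\bigr]\le2e^{-\varepsilon D}\le\frac1{2n^2\ell}.
\]
All $n^2\ell$ conditions therefore hold with probability at least $1/2$. They can be checked directly, so we repeat until they hold.

(iii) We use the multicolor discrepancy theorem of Doerr and Srivastav~\cite{DS}, in the form used in~\cite{MS22}. For any $q$ additive functions $w$ with item values in $[0,1]$, and any $n$, there is a partition $(S_1,\dots,S_n)$ of $R$ with $|w(S_{i'})-w(R)/n|\le C\sqrt q$ for every $w$ and $i'$. Apply this to the at most $n\ell$ functions $v_{ik}/\tau_{ik}$ with $\tau_{ik}>0$.
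\end{proof}

Pre-assigning valuable items to each agent compensates for the rounding error. On its own, however, this step can destroy Nash welfare, because one agent may take an item on which another depends. We prevent this by first letting each agent keep the best items of her bundle in a benchmark allocation.

\begin{theorem}\label{thm:upper}
Let $1/\ell<\alpha\le1$, and let $\bB$ be any allocation of any instance. Each of the following guarantees is met by some $\alpha$-strong sEF$c$ allocation $\bA$, with absolute constants in the $O$-notation.
\begin{enumerate}[label=(\roman*)]
\item $c=O(n^2\ell^3)$ and $\Gamma(\bB,\bA)\le n^\rho+2$.
\item $c=O(\ell^2\log(n\ell)/\varepsilon)$ and $\Gamma(\bB,\bA)\le2n^{\rho+4\varepsilon}+2$, for any given $\varepsilon$ with $0<\varepsilon\le(1-\alpha)/2$.
\item $c=O(\ell^2\sqrt{n\ell})$ and $\Gamma(\bB,\bA)\le n+2$.
\end{enumerate}
\end{theorem}

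\begin{proof}
In each case, take $(\varepsilon,D)$ from the corresponding part of Lemma~\ref{lem:round}. In case (iii), it suffices to treat $\alpha=1$. Put
\[
\gamma=\alpha\,\frac{1+\varepsilon}{1-\varepsilon},\qquad \rho'=\log_\ell(\gamma\ell),\qquad T=2D.
\]
In every case, $1/\ell<\gamma\le1$. We construct $\bA$ in three steps.
\begin{enumerate}
\item For each agent $i$ and dimension $k$, mark the $\ell T$ items of $B_i$ that are most valuable under $v_{ik}$, or all of $B_i$ if it has fewer. Give $i$ the set $Y_i$ of marked items in $B_i$.
\item For each pair $(i,k)$ in turn, give $i$ the $T$ unassigned items that are most valuable under $v_{ik}$, or all unassigned items if fewer remain. Let $Z_i$ be the set that $i$ receives in this step, and put $Z=\bigcup_iZ_i$.
\item Let $R$ be the set of remaining items. Apply Theorem~\ref{thm:fractional} to $R$ with factor $\gamma$ to obtain $x$, using the equal split in case (iii). Let $(S_1,\dots,S_n)$ be an $(\varepsilon,D)$-rounding of $x$, and set $A_i=Y_i\cup Z_i\cup S_i$.
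\end{enumerate}

\medskip\noindent\textbf{Fairness.}
We have $v_{ik}(Z_i)\ge T\tau_{ik}$. This is trivial if $R$ is empty. Otherwise, the pair $(i,k)$ selected $T$ items while all of $R$ was available. Consequently,
\begin{equation}\label{eq:own}
v_{ik}(A_i)\ge v_{ik}(Z_i)+v_{ik}(S_i)\ge(1-\varepsilon)\,v_{ik}(x_i)+D\tau_{ik}.
\end{equation}
For any $i'\ne i$, the fact that $x$ is $\gamma$-sEF gives
\[
\alpha\,v_{ik}(S_{i'})
\le\frac{\alpha(1+\varepsilon)}{\gamma}\,v_{ik}(x_i)+D\tau_{ik}
=(1-\varepsilon)\,v_{ik}(x_i)+D\tau_{ik}\le v_{ik}(A_i).
\]
Removing $Y_{i'}\cup Z_{i'}$ from $A_{i'}$ therefore works in every dimension. This set has at most $(\ell^2+\ell)T$ items, which gives the stated bounds on $c$.

\medskip\noindent\textbf{Efficiency.}
Fix $(i,k)$ with $v_{ik}(B_i)>0$. Then $v_{ik}(A_i)\ge v_{ik}(Y_i)>0$. The bundle $B_i$ is the disjoint union of $Y_i$, $B_i\cap Z$, and $B_i\cap R$. By Step 1, every item of $B_i\setminus Y_i$ has value at most $v_{ik}(Y_i)/(\ell T)$. Using~\eqref{eq:own} for the last term, we obtain
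\[
\frac{v_{ik}(B_i)}{v_{ik}(A_i)}
\le1+\frac{|B_i\cap Z|}{\ell T}+\frac1{1-\varepsilon}\cdot\frac{v_{ik}(B_i\cap R)}{v_{ik}(x_i)}.
\]
This inequality is trivial when $v_{ik}(B_i)=0$. Average it over all pairs $(i,k)$. The middle term averages to $|Z|/(n\ell T)\le1$. The sets $B_i\cap R$ form an allocation $\bB'$ of $R$, so Theorem~\ref{thm:fractional} gives
\begin{equation}\label{eq:final}
\Gamma(\bB,\bA)\le2+\frac{\Gamma(\bB',x)}{1-\varepsilon}\le2+\frac{n^{\rho'}}{1-\varepsilon}.
\end{equation}
In cases (i) and (iii), we have $\varepsilon=0$ and $\rho'=\rho$. In case (ii), we have $\varepsilon\le1/2$ and $\rho'\le\rho+\log_2\frac{1+\varepsilon}{1-\varepsilon}\le\rho+4\varepsilon$. This completes the proof.
\end{proof}

Fix $\ell$ and $\alpha\in(1/\ell,1)$. A small constant $\varepsilon$ in part (ii) gives $c=O(\log n)$, matching Theorem~\ref{thm:removals}, with loss $O(n^{\rho+4\varepsilon})$. Taking $\varepsilon=\Theta(1/\log n)$ instead gives $c=O(\log^2n)$ with loss $O(n^\rho)$.

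We now turn to computation. Deciding whether $\OPT>0$ is NP-complete, already for binary valuations in two dimensions~\cite[Theorem~21]{KRS26}. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can therefore approximate $\OPT$ within any finite factor. What can be done efficiently is to make a given allocation fair.

\begin{theorem}\label{thm:algorithm}
Given an instance, an allocation $\bB$, and rational parameters, an allocation as in Theorem~\ref{thm:upper}\textup{(i)} can be computed in polynomial time, with the bound on $\Gamma$ multiplied by two. The same holds for Theorem~\ref{thm:upper}\textup{(ii)} in expected polynomial time.
\end{theorem}

\begin{proof}
Only the computation of $x$ remains to be explained. By~\eqref{eq:final}, it suffices to find a $\gamma$-sEF fractional allocation $x$ of $R$ that minimizes $\Gamma(\bB',x)$ within a factor of two.

These fractional allocations form a polytope with polynomially many constraints. Consider a pair $(i,k)$ with $v_{ik}(R)>0$. Summing its envy constraints shows that $u_{ik}=v_{ik}(x_i)/v_{ik}(R)$ lies in $[1/(n\ell),1]$ throughout the polytope. The function $\Gamma(\bB',x)$ is a nonnegative linear combination of the terms $1/u_{ik}$.

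Replace $1/u$ by its piecewise linear interpolation $f$ at the powers of two. On the relevant interval, $f$ is convex, has $O(\log(n\ell))$ pieces, and satisfies $1/u\le f(u)\le2/u$. Minimizing the resulting objective is a linear program of polynomial size.
\end{proof}

Combining the bounds yields the main result.

\begin{corollary}\label{cor:main}
Let $n,\ell\ge2$. If $0<\alpha\le1/\ell$, then $\Price(n,\ell,\alpha)=1$. If $1/\ell<\alpha\le1$ and $\rho=\log_\ell(\alpha\ell)$, then
\[
\frac1{40}\Bigl(\frac n{2\ell}\Bigr)^\rho\le\Price(n,\ell,\alpha)\le n^\rho+2 .
\]
When $n=2\ell^d$ for a positive integer $d$, the lower bound improves to $n^\rho/80$. The same statements hold if the price is defined using the weak notion.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:mnw}. For the upper bound, apply Theorem~\ref{thm:upper}(i) to an allocation $\bB$ of maximum Nash welfare and use~\eqref{eq:amgm}.

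The lower bound is trivial if $n<2\ell$. Otherwise, apply Theorem~\ref{thm:lower} with the largest $d$ such that $2\ell^d\le n$. Then $(\alpha\ell)^d=\ell^{\rho d}\ge(n/(2\ell))^\rho$. If $n=2\ell^d$, this quantity equals $(n/2)^\rho\ge n^\rho/2$. The upper bounds were proved for the strong notion and the lower bounds for the weak notion, so both apply to either definition.
\end{proof}

\section{Conclusion}

We determined the trade-off between simultaneous envy-freeness and Nash welfare for additive goods, up to a constant factor for each fixed number of dimensions. Up to the factor $1/\ell$, the one-dimensional theory survives: maximum Nash welfare is compatible with fairness, and a bounded number of removals suffices. Beyond this factor, the worst-case loss is $\Theta(n^{1+\log_\ell\alpha})$, and the number of removals must grow with the number of agents.

Two quantitative questions remain for fixed $\ell$ and $1/\ell<\alpha<1$. First, the worst-case factor by which every fair allocation can be dominated lies between $\Omega(n^{\rho/3})$ and $n^\rho+2$, and we do not know its exact exponent. Second, we attain $c=O(\log n)$ and a loss of $O(n^\rho)$ with different choices of parameters. It is open whether one allocation can always meet both bounds. It would also be interesting to find the corresponding trade-off for chores.

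\end{document}
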